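# A Short Proof of Root-n Inference via Lasso Riesz Representers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernozhukov, Newey, and Singh (2018) prove asymptotic linearity and consistent variance estimation for a debiased learner of a regression functional whose Riesz representer is learned by Lasso. This paper gives a short, self-contained proof under their moment, approximation, and rate conditions, in both the dense and the sparse case. In the sparse case the restricted eigenvalue condition is placed on the support of the sparse approximation, as their proof requires and their later revision states. The proof views the learner as an ordinary Lasso whose response is the unobserved representer, so that one inequality gives both convergence rates. It needs no population Lasso, no largest eigenvalue bound, no sub-Gaussian tails, and no extra condition for variance estimation.

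Keywords: Regression functionals, Riesz representers, Lasso, basic inequality, debiased machine learning.

## 1 Introduction

Average treatment effects, policy effects, and expected conditional covariances are $L_2$ continuous functionals of a regression. Debiased machine learning (DML) estimates such a functional by adding a weighted average of residuals to a plug-in estimate. The ideal weight is the Riesz representer (RR) $\alpha_0$. Chernozhukov, Newey, and Singh (2018), henceforth CNS, learn $\alpha_0$ by a minimum distance Lasso. Their main result, Theorem 5, says that the resulting estimator is asymptotically linear and has a consistently estimated variance, provided the regression learner is fast enough relative to a dense or sparse approximation of $\alpha_0$.

The CNS proof is organized around a population Lasso. It bounds the $\ell_1$ norm of that vector, proves an oracle inequality for it, bounds its support size, and compares it with the sample Lasso through first order conditions and a cone argument. This takes eight lemmas and two rate theorems. Asymptotic linearity is then quoted from another paper, and the variance is treated separately under a further assumption.

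The proof here rests on two observations. The first is that completing the square turns the objective into that of an ordinary Lasso with response $\alpha_0(X_i)$, plus a linear noise term that does not involve the approximating coefficients. The minimizer can therefore be compared directly with any approximation of $\alpha_0$, and Markov's inequality handles the approximation error. A single lemma gives the dense rate, the sparse rate, and the existence of the minimizer.

The second is that the product $R_i$ of the two learners' errors satisfies
$$n^{-1}\sum_i R_i^2\le \Big(n^{-1/2}\sum_i|R_i|\Big)^2 .$$
Thus the bound that gives asymptotic linearity also gives variance consistency.

Several hypotheses disappear as a result. The Gram matrix may be singular and its largest eigenvalue may diverge. A second moment replaces sub-Gaussianity, and Assumption 10 of CNS is not used. One misprint does have to be repaired: the restricted eigenvalue condition must hold at the sparse approximation. Section 4.1 matches the conditions with those of CNS and shows that the theorem fails without this repair.

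The later versions of CNS (Chernozhukov, Newey, and Singh, 2020, 2022) also pass through a penalized population coefficient vector. Smucler, Rotnitzky, and Robins (2019) and Bradic et al. (2019) analyze related $\ell_1$ learners under approximate sparsity. Chernozhukov, Newey, and Singh (2021) give a direct DML theorem that takes the RR rate as an input. Its variance result assumes a bounded RR learner.

The tools used here are not new. The closest precedent for the first observation is Hirshberg and Wager (2017), who compare balancing weights with the oracle weights $\alpha_0(X_i)$ in the empirical norm. The noise term below is the sample imbalance of those oracle weights. The basic inequality and the restricted eigenvalue argument are those of Bickel, Ritov, and Tsybakov (2009). The entrywise comparison of Gram matrices is as in van de Geer and Bühlmann (2009). The expansion of the DML score is as in Chernozhukov et al. (2016, 2018). The contribution is an arrangement of these tools that makes the intermediate results of CNS unnecessary.

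Section 2 defines the estimators. Section 3 gives rates for the RR learner. Section 4 states the main theorem, and Section 5 extends it to nonlinear functionals. Proofs are in the Appendix.

## 2 Learning Affine Functionals

Let $W_1,\dots,W_n$ be i.i.d. copies of $W$, which has a fixed distribution and contains an outcome $Y$ with finite second moment and covariates $X$. Write $\|\cdot\|$ for the $L_2$ norm and $\gamma_0(x)=E[Y|X=x]$. The target is $\theta_0=E[m(W,\gamma_0)]$, where $m(w,\gamma)$ is affine in $\gamma$. The RR is a square integrable $\alpha_0$ such that
$$E[m(W,\gamma)-m(W,0)]=E[\alpha_0(X)\gamma(X)]\quad\text{whenever }\|\gamma\|<\infty. \tag{2.1}$$

Split the sample into a fixed number $L\ge2$ of folds $I_\ell$ of about equal size. Given learners $\hat\gamma_\ell$ and $\hat\alpha_\ell$ trained outside $I_\ell$, define
$$\hat\phi_i=m(W_i,\hat\gamma_\ell)+\hat\alpha_\ell(X_i)[Y_i-\hat\gamma_\ell(X_i)],\qquad i\in I_\ell,$$
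$$\hat\theta=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad \hat V=\frac1{n-1}\sum_{i=1}^n(\hat\phi_i-\hat\theta)^2.$$

To describe $\hat\alpha_\ell$, fix a fold and drop its subscript. Let $\hat E$ be the average over the $N$ training observations, so that $N$ is of order $n$, and let $\|f\|_N^2=\hat E[f(X)^2]$. Take a dictionary $b=(b_1,\dots,b_p)'$, $p\ge2$, which may change with $n$. Set
$$G=E[bb'],\quad \hat G=\hat E[bb'],\quad M=E[\alpha_0b],\quad \hat M_j=\hat E[m(W,b_j)-m(W,0)].$$
For a nonrandom penalty $r=r_n>0$, the Lasso learner is $\hat\alpha=b'\hat\rho$, where
$$\hat\rho\in\arg\min_\rho\{-2\hat M'\rho+\rho'\hat G\rho+2r|\rho|_1\}. \tag{2.2}$$
Any measurable choice of minimizer is allowed. Put $\hat\rho=0$ if there is none.

Adding the constant $\|\alpha_0\|_N^2$ turns the objective in (2.2) into
$$\|\alpha_0-b'\rho\|_N^2-2\xi'\rho+2r|\rho|_1,\qquad \xi=\hat M-\hat E[\alpha_0b]. \tag{2.3}$$
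By (2.1), $\xi$ is an average of mean zero vectors. All the rates below come from this identity.

## 3 Rates for Lasso and Dantzig Minimum Distance

The assumptions are numbered as in CNS. Let $\sigma_n=\sqrt{\ln(p)/n}$.

**Assumption 1:** *$\max_j|b_j(X)|\le B_n^b$ almost surely.*

**Assumption 2:** *$|\hat M-M|_\infty=O_p(\varepsilon_n^M)$.*

Put $\varepsilon_n^G=(B_n^b)^2\sigma_n$ and $\varepsilon_n=\max\{\varepsilon_n^G,\varepsilon_n^M\}$. The next two conditions describe a dense and a sparse approximation, both nonrandom.

**Assumption 3:** *Some $\rho_n$ satisfies $\|\alpha_0-b'\rho_n\|^2=O(\varepsilon_n)$. Write $B_n=|\rho_n|_1$.*

**Assumption 4:** *Some $\bar\rho$, with support $J$ of size $\bar s$, satisfies $\|\alpha_0-b'\bar\rho\|^2\le C\bar s\varepsilon_n^2$ for a constant $C$.*

The sparse case also uses a restricted eigenvalue condition on the population matrix $G$.

**Assumption 5:** *There are $k>3$ and $\kappa>0$, not depending on $n$, such that $\delta'G\delta\ge\kappa|\delta_J|_2^2$ whenever $|\delta_{J^c}|_1\le k|\delta_J|_1$.*

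**Theorem 1:** *Let Assumptions 1 and 2 hold and let $r\to0$. In each case below, (2.2) has a solution with probability approaching one.*

*(a) If Assumption 3 holds and $\varepsilon_n^M+\varepsilon_n^G(1+B_n)=o(r)$, then*
$$\|\hat\alpha-\alpha_0\|^2=O_p((1+B_n)r),\qquad |\hat\rho|_1=O_p(1+B_n).$$

*(b) If, in addition, Assumptions 4 and 5 hold, then $\|\hat\alpha-\alpha_0\|^2=O_p(\bar sr^2)$.*

*(c) The conclusion of (b) also holds without Assumption 3, provided Assumptions 4 and 5 hold, $\varepsilon_n=o(r)$, and $\bar sr^2(\ln n)^2\to0$.*

Parts (a) and (b) suffice for the main theorem with $B_n$ as CNS define it. Part (c) extends the sparse case to settings where no such $B_n$ is given.

The Dantzig learner uses the coefficients that minimize $|\rho|_1$ subject to $|\hat M-\hat G\rho|_\infty\le r$.

**Corollary 2:** *Theorem 1 also holds for the Dantzig learner.*

## 4 Large Sample Inference for Affine Functionals

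Inference uses the following further conditions.

**Assumption 6:** *$\alpha_0$ and $Var(Y|X)$ are bounded, $\|m(W,\gamma_0)\|<\infty$, and $\|m(W,\gamma)-m(W,\gamma_0)\|\to0$ as $\|\gamma-\gamma_0\|\to0$.*

**Assumption 7:** *$\max_j|m(W,b_j)-m(W,0)|\le B_n^mA(W)$, where $E[A(W)^2]<\infty$.*

**Assumption 8:** *$\|\hat\gamma_\ell-\gamma_0\|=O_p(n^{-d})$ for each $\ell$, where $0<d<1/2$.*

In this Section $\varepsilon_n^M=B_n^m\sigma_n$.

**Assumption 9:** *$\varepsilon_n^M+\varepsilon_n^G(1+B_n)=o(r)$, and one of the following holds:*

*(i) Assumption 3, with $n^{1-2d}(1+B_n)r\to0$;*

*(ii) Assumptions 4 and 5, with $n^{1-2d}\bar sr^2\to0$. In this case one may omit Assumption 3 and set $B_n=0$.*

The main result is Theorem 5 of CNS, without their Assumption 10.

**Theorem 3:** *Let Assumptions 1 and 6–9 hold, and let $\psi_0(w)=m(w,\gamma_0)-\theta_0+\alpha_0(x)[y-\gamma_0(x)]$. Then*
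$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1),\qquad \hat V\xrightarrow{p}V=E[\psi_0(W)^2].$$

In particular $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,V)$. By Corollary 2, the same proof applies to the Dantzig learner.

### 4.1 Relation to the Conditions of CNS

Four points connect Theorem 3 with the statement printed in CNS.

*Assumption 6.* It is missing from the list in their Theorem 5. It is imposed at the start of their Section 4 and invoked in the first line of their proof.

*Assumption 7.* CNS print the bound for $m(W,b_j)$, although it is the difference $m(W,b_j)-m(W,0)$ that enters $\hat M$. The printed form is also covered. By Assumption 6, the linear map $g\mapsto m(W,g)-m(W,0)$ is bounded in $L_2$, so the printed form gives $\|m(W,0)\|\le C(B_n^m+B_n^b)$. If $m(W,0)=0$ almost surely, the two forms agree. Otherwise $B_n^m+(B_n^b)^2$ is bounded away from zero. Replacing $B_n^m$ by $B_n^m+1$ and $A$ by $A+|m(W,0)|$ then gives Assumption 7 and preserves Assumption 9.

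*The quantity $B_n$.* It appears in both cases of their Assumption 9, but is defined only through Assumption 3. Their proof of the sparse rate likewise reuses $\ell_1$ bounds derived under Assumption 3. One might instead read $B_n$ as $|\bar\rho|_1$ in case (ii). Allowing $B_n=0$ covers both readings.

*Assumption 5.* CNS print the restricted eigenvalue condition for the support of the population Lasso
$$\rho_L=\arg\min_\rho\{\|\alpha_0-b'\rho\|^2+2\varepsilon_n|\rho|_1\}.$$
Their proof also applies it at $\bar\rho$, uniformly in $n$, through their Lemma A4. Their 2020 revision assumes it at both vectors. Only the condition at $\bar\rho$ is used here. The following example shows that the condition at $\rho_L$ alone is not enough.

**Example:** Let $X$ be uniform on $\{-1,1\}$, let $Y=0$, and let $m(w,\gamma)=[\gamma(1)+\gamma(-1)]/2$. Then $\alpha_0=1$ and $\theta_0=\psi_0=0$. With $c=n^{-1/4}$, take
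$$b(x)=(1+cx,\ cx)',\qquad \hat\gamma_\ell(x)=cx,\qquad r=n^{-1/3}.$$
All the printed conditions of CNS hold, but $\sqrt n\,\hat\theta\xrightarrow{p}-1$.

## 5 Nonlinear Functionals

Now let $m(w,\gamma)$ be nonlinear, with a Gateaux derivative $D(w,\zeta,\gamma)$ at $\gamma$ that is linear in the direction $\zeta$. The RR is defined by $E[D(W,\zeta,\gamma_0)]=E[\alpha_0(X)\zeta(X)]$ for all square integrable $\zeta$. Take $L\ge3$ and train $\hat\gamma_{\ell,\ell'}$ outside $I_\ell\cup I_{\ell'}$. Following CNS, use in (2.2)
$$\hat M_j=\frac1N\sum_{\ell'\ne\ell}\sum_{i\in I_{\ell'}}D(W_i,b_j,\hat\gamma_{\ell,\ell'}).$$
The next two conditions are required for all $\gamma$ in a fixed $L_2$ neighborhood of $\gamma_0$.

**Assumption 11:** *$\max_j|D(W,b_j,\gamma)|\le B_n^DA(W)$ with $E[A(W)^2]<\infty$, and*
$$\max_j|E[D(W,b_j,\gamma)-D(W,b_j,\gamma_0)]|\le B_n^\Delta\|\gamma-\gamma_0\|.$$

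**Assumption 12:** *$|E[m(W,\gamma)-m(W,\gamma_0)-D(W,\gamma-\gamma_0,\gamma_0)]|\le C\|\gamma-\gamma_0\|^2$.*

The following is the counterpart of Theorem 10 of CNS.

**Theorem 4:** *Let Assumptions 1, 6, 11, and 12 hold. Let Assumption 8 hold with $d>1/4$ for all $\hat\gamma_\ell$ and $\hat\gamma_{\ell,\ell'}$. Let Assumption 9 hold with $\varepsilon_n^M=B_n^D\sigma_n+B_n^\Delta n^{-d}$. Then both conclusions of Theorem 3 hold.*

## 6 Appendix: Proofs of Results

With $B_n$ as CNS define it, the whole proof of the main theorem consists of Lemmas A1 and A2 and the proofs of Theorem 1(a), (b) and Theorem 3. Throughout, $C$ denotes a constant that does not depend on $n$, and "w.p.a.1" means with probability approaching one.

The first lemma is a standard maximal inequality; see Bühlmann and van de Geer (2011, Chapter 14).

**Lemma A1:** *For i.i.d. vectors $Z_1,\dots,Z_N$ in $\mathbb R^q$ with finite second moments,*
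$$E\,\big|\hat E[Z]-E[Z]\big|_\infty\le\sqrt{8\ln(2q)\,E[|Z|_\infty^2]/N}.$$

Proof: By symmetrization the left side is at most $(2/N)E|\sum_ie_iZ_i|_\infty$, for independent random signs $e_i$. Given the $Z_i$, each of the $2q$ variables $\pm\sum_ie_iZ_{ij}$ has moment generating function at most $\exp(\lambda^2v/2)$, where $v=\sum_i|Z_i|_\infty^2$. Their maximum therefore has conditional mean at most
$$\inf_{\lambda>0}\{\ln(2q)/\lambda+\lambda v/2\}=\sqrt{2v\ln(2q)}.$$
Take expectations and apply Jensen's inequality. *Q.E.D.*

The next lemma contains the entire analysis of the Lasso.

**Lemma A2:** *Let $\rho$ and $\eta>0$ be nonrandom sequences with $\|\alpha_0-b'\rho\|=O(\eta)$. For each $n$, suppose that one of the following holds:*

*(dense) $r|\rho|_1\le\eta^2$;*

*(sparse) $\rho=\bar\rho$, Assumption 5 applies, and $\bar sr^2\le\eta^2$.*

*Suppose also that $|\xi|_\infty=o_p(r)$ and that, for some $t=o_p(r/\eta)$, w.p.a.1*
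$$\|b'\delta\|\le C\|b'\delta\|_N+t|\delta|_1\quad\text{for all }\delta. \tag{6.1}$$
*Then (2.2) has a solution w.p.a.1, $\|\hat\alpha-\alpha_0\|=O_p(\eta)$, and $r|\hat\rho-\rho|_1=O_p(\eta^2)$.*

Proof: Work on the event where (6.1) holds and $|\xi|_\infty\le r/2$. There the objective (2.3) is at least $r$ times the $\ell_1$ norm of its argument, so a minimizer exists. Put $\delta=\hat\rho-\rho$ and
$$a=\|\alpha_0-b'\rho\|_N,\quad h=\|b'\delta\|_N,\quad z=r|\delta|_1,\quad T=r\sum_j\min\{|\rho_j|,|\delta_j|\}.$$
By Markov's inequality $a=O_p(\eta)$. The triangle inequality in each coordinate gives
$$r|\hat\rho|_1\ge r|\rho|_1+z-2T. \tag{6.2}$$

Compare the values of (2.3) at $\hat\rho$ and at $\rho$. Using $2\xi'\delta\le z$ and (6.2) gives $\|\alpha_0-\hat\alpha\|_N^2+z\le a^2+4T$. Since $h^2/2\le\|\alpha_0-\hat\alpha\|_N^2+a^2$, it follows that
$$h^2/2+z\le2a^2+4T. \tag{6.3}$$

In the dense case $T\le\eta^2$. In the sparse case $T\le r|\delta_J|_1$. This is at most $z/(k+1)$ if $\delta$ lies outside the cone of Assumption 5, and at most $r\sqrt{\bar s/\kappa}\,\|b'\delta\|$ if it lies inside. So in every case, taking $k=4$ if Assumption 5 is not in force,
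$$T\le\eta^2+\frac z{k+1}+C\eta\|b'\delta\|\le\eta^2+\frac z{k+1}+C\eta h+o_p(1)z, \tag{6.4}$$
where the last step is (6.1). Substituting in (6.3) gives
$$\frac{h^2}2+\Big(\frac{k-3}{k+1}-o_p(1)\Big)z\le O_p(\eta^2)+C\eta h .$$
Hence $h=O_p(\eta)$ and $z=O_p(\eta^2)$. By (6.1), $\|b'\delta\|\le Ch+tz/r=O_p(\eta)$. The triangle inequality finishes the proof. *Q.E.D.*

**Proof of Theorem 1(a) and (b):** If $\alpha_0=0$, then $M=0$ and w.p.a.1 $|\hat M|_\infty<r$. This forces $\hat\rho=0$, and all three parts are immediate. So assume $\|\alpha_0\|>0$, which makes $\bar s\ge1$ in Assumption 4. Assumption 2 and Lemma A1 give
$$|\xi|_\infty=O_p(\varepsilon_n^M+B_n^b\sigma_n),\qquad|\hat G-G|_\infty=O_p(\varepsilon_n^G), \tag{6.5}$$
where $|\cdot|_\infty$ is the largest absolute entry.

Since $B_n^bB_n\ge\|b'\rho_n\|\to\|\alpha_0\|>0$, we have $B_n^b\sigma_n=O(\varepsilon_n^GB_n)=o(r)$. Thus $|\xi|_\infty=o_p(r)$.

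Next, $\delta'G\delta\le\delta'\hat G\delta+|\hat G-G|_\infty|\delta|_1^2$, so (6.1) holds with $t^2=|\hat G-G|_\infty$. Whenever $\eta^2\le(1+B_n)r$,
$$t^2\eta^2/r^2=O_p(\varepsilon_n^G(1+B_n)/r)=o_p(1).$$

For (a), apply Lemma A2 with $\rho=\rho_n$ and $\eta^2=(1+B_n)r$. For (b), apply it with $\eta^2=\min\{(1+B_n)r,\ \bar sr^2\}$, taking $\rho=\rho_n$ when the first entry is the smaller and $\rho=\bar\rho$ otherwise. In both applications $\|\alpha_0-b'\rho\|=O(\eta)$, because $\varepsilon_n=o(r)$. *Q.E.D.*

Part (c) needs (6.1) with a smaller $t$. Bounds of this kind are known; see Srebro, Sridharan, and Tewari (2010) and Rudelson and Zhou (2011). The proof below applies Maurey's sampling argument, in the form used by Schapire et al. (1998), at each dyadic scale. Haviv and Regev (2015) use a related multiscale argument.

**Lemma A3:** *Under Assumption 1, (6.1) holds w.p.a.1 with $t=CB_n^b\sigma_n\ln n$.*

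Proof: By homogeneity take $B_n^b=1$ and $|\delta|_1=1$, so that $f=b'\delta$ satisfies $|f|\le1$. Let $P$ and $\hat P$ be the population and empirical laws of $X$. Let $\mathcal T$ be the set of numbers $2^{-j}$ with integer $0\le j\le\log_2N$. For $\tau\in\mathcal T$ put $q=\lceil2\tau^{-2}\ln N\rceil$. Let $\mathcal G_\tau$ be the set of averages of $q$ functions from $\{\pm b_j\}$, with repetition allowed. It has at most $(2p)^q$ elements.

For any set $H$,
$$E\,e^{-N\hat P(H)}=\{1-(1-e^{-1})P(H)\}^N\le e^{-NP(H)/2}.$$
By Markov's inequality, $P(H)\le2\hat P(H)+2y/N$ except with probability $e^{-y}$. Take $y=q\ln(2p)+\ln N$ and use a union bound. With probability at least $1-|\mathcal T|/N$, all $\tau\in\mathcal T$ and $g\in\mathcal G_\tau$ satisfy
$$P(|g|>2\tau)\le2\hat P(|g|>2\tau)+C\tau^{-2}\sigma_n^2\ln n. \tag{6.6}$$

On this event, let $g$ be the average of $q$ independent draws, each equal to $\mathrm{sign}(\delta_j)b_j$ with probability $|\delta_j|$. For each $x$, Hoeffding's inequality shows that $|g(x)-f(x)|>\tau$ has probability at most $2e^{-q\tau^2/2}\le2/N$. Averaging (6.6) over $g$, and absorbing $6/N$ into the last term, gives
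$$P(|f|>3\tau)\le2\hat P(|f|>\tau)+C\tau^{-2}\sigma_n^2\ln n.$$
Multiply by $\tau^2$ and sum over $\mathcal T$. For $0\le y\le1$,
$$y^2\le36\sum_\tau\tau^21(y>3\tau)+36/N^2,\qquad\sum_\tau\tau^21(y>\tau)\le4y^2/3.$$
Therefore $\|f\|^2\le96\|f\|_N^2+C\sigma_n^2(\ln n)^2$. *Q.E.D.*

**Proof of Theorem 1(c):** As before, assume $\|\alpha_0\|>0$. Assumption 5, applied to a coordinate vector with index $j\in J$, gives $(B_n^b)^2\ge G_{jj}\ge\kappa$. Hence $B_n^b\sigma_n=O(\varepsilon_n^G)=o(r)$, and $|\xi|_\infty=o_p(r)$ by (6.5). Take $\rho=\bar\rho$ and $\eta^2=\bar sr^2$. Lemma A3 gives (6.1) with $t=o(r\ln n)=o(r/\eta)$, so Lemma A2 applies. *Q.E.D.*

**Proof of Corollary 2:** Let $\tilde\rho$ be the Dantzig solution. The Lasso solution $\hat\rho$ is feasible by its first order conditions. So w.p.a.1 $\tilde\rho$ exists, $|\tilde\rho|_1\le|\hat\rho|_1$, and $|\hat G(\tilde\rho-\hat\rho)|_\infty\le2r$. This settles the case $\alpha_0=0$.

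Otherwise define $\tilde h,\tilde z,\tilde T$ as in Lemma A2, with $\tilde\rho$ in place of $\hat\rho$. The $\ell_1$ bound and (6.2) for $\tilde\rho$ give $\tilde z\le2\tilde T+z$. The $\ell_\infty$ bound gives $\|b'(\tilde\rho-\hat\rho)\|_N^2\le2(\tilde z+z)$, and so $\tilde h^2\le2h^2+4(\tilde z+z)$. Hence
$$\tilde h^2/4+\tilde z\le h^2/2+3z+4\tilde T=O_p(\eta^2)+4\tilde T.$$
This takes the place of (6.3), and the rest of the proof of Lemma A2 is unchanged. *Q.E.D.*

**Proof of Theorem 3:** Fix a fold and put $u=\hat\gamma_\ell-\gamma_0$ and $v=\hat\alpha_\ell-\alpha_0$. Equation (2.1), Assumption 7, and Lemma A1 give Assumption 2. If $\alpha_0=0$, then $v=0$ w.p.a.1, as above. Otherwise Assumption 9 forces $r\to0$, and in case (ii) also $\bar sr^2(\ln n)^2\to0$. Theorem 1 then gives $\|v\|=o_p(n^{d-1/2})$. With Assumption 8,
$$\|u\|+\|v\|+\sqrt n\|u\|\|v\|=o_p(1).$$

For $i\in I_\ell$ write $\hat\phi_i-\theta_0=\psi_0(W_i)+S_i-R_i$, where
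$$S_i=m(W_i,\hat\gamma_\ell)-m(W_i,\gamma_0)-\alpha_0(X_i)u(X_i)+v(X_i)[Y_i-\gamma_0(X_i)],$$
$$R_i=u(X_i)v(X_i).$$
Condition on the training data. The $S_i$ are then i.i.d. They have mean zero by (2.1) and the definition of $\gamma_0$, and second moment $o_p(1)$ by Assumption 6. The mean of $|R_i|$ is at most $\|u\|\|v\|$. Applying the conditional Markov inequality and summing over the $L$ folds gives
$$\frac1{\sqrt n}\sum_{i=1}^nS_i=o_p(1),\qquad\frac1n\sum_{i=1}^nS_i^2=o_p(1),\qquad\frac1{\sqrt n}\sum_{i=1}^n|R_i|=o_p(1). \tag{6.7}$$
The first and third bounds give the expansion of $\hat\theta$. The second and third give
$$\frac1n\sum_i(S_i-R_i)^2\le\frac2n\sum_iS_i^2+2\Big(\frac1{\sqrt n}\sum_i|R_i|\Big)^2=o_p(1).$$
The sample standard deviation is a seminorm that vanishes on constants. So $\hat V^{1/2}$ differs by $o_p(1)$ from the sample standard deviation of the $\psi_0(W_i)$. These variables have mean zero and finite variance $V$, and the law of large numbers gives $\hat V\xrightarrow{p}V$. *Q.E.D.*

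**Verification of the Example:** Take $\rho_n=\bar\rho=(1,-1)'$, $B_n^b=2$, $B_n^m=1$, and $d=1/4$. The approximation is exact. Also $c^2\le\varepsilon_n=4\sigma_n=o(r)$ and $n^{1-2d}\bar sr^2=2n^{-1/6}\to0$. Here
$$\hat M=M=(1,0)',\qquad\delta'G\delta=\delta_1^2+c^2(\delta_1+\delta_2)^2.$$
So $G$ is nonsingular with bounded eigenvalues. Because $G_{21}=c^2\le\varepsilon_n$, for large $n$ the population Lasso and population Dantzig vectors both equal $((1-\varepsilon_n)/(1+c^2),0)'$. The restricted eigenvalue on their support is at least one, and the effective dimension $s_D$ of CNS is at most four. The remaining conditions are immediate.

In the sample, $\hat G_{21}=O_p(n^{-1/2})=o_p(r)$ and $\hat G_{11}\to1$. So w.p.a.1 the unique solution of (2.2) is $\hat\rho=((1-r)/\hat G_{11},0)'$. Hence
$$\sqrt n\,\hat\theta=-\sum_\ell\{1+o_p(1)\}\frac1{\sqrt n}\sum_{i\in I_\ell}(cX_i+c^2)\xrightarrow{p}-1.\quad Q.E.D.$$

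**Proof of Theorem 4:** Apply Lemma A1 on each $I_{\ell'}$, conditionally on $\hat\gamma_{\ell,\ell'}$, which lies in the stated neighborhood w.p.a.1. By Assumption 11, the average over that fold is within $O_p(B_n^D\sigma_n)$ of its conditional mean in $|\cdot|_\infty$, and that mean is within $O_p(B_n^\Delta n^{-d})$ of $M$. This gives Assumption 2, which is the only property of $\hat M$ used in Theorem 1.

The proof of Theorem 3 now applies with one change. By Assumption 12, the conditional mean of $S_i$ is $O_p(\|u\|^2)=o_p(n^{-1/2})$ instead of zero. This leaves (6.7) intact. *Q.E.D.*
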